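# The complexity of global Order-Value Optimization and Value-at-Risk minimization with convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Order-Value Optimization (OVO) asks for a point that minimizes $F_p(x)$, the $p$-th smallest of the numbers $f_1(x),\dots,f_m(x)$. If these are losses under equally likely scenarios, one is minimizing the Value-at-Risk, with $k=m-p$ scenarios left in the tail.

We study the global solution of this problem on the unit ball of $\mathbb R^n$, for convex 1-Lipschitz losses accessed through values and subgradients. A point is accepted if it attains the optimal value, up to $\varepsilon$, with at most $\rho k$ scenarios in the tail. For all $n\ge2$, all $\rho\ge1$ and all $\varepsilon$ below an absolute constant, we determine how many evaluations randomized algorithms need in the worst case over $m$ and $p$. The answer is exact up to absolute constants in the exponent and a factor $O(n^2\log(1/\varepsilon))$. The exponent has order $\min\{n/\rho,(\rho\varepsilon)^{-2}\}$ for $\rho\ge2$, and $n\log(1/\varepsilon)$ for $\rho=1$.

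The lower bounds are unconditional. They hold for losses with Lipschitz gradients and for every method that uses only local information. For convex losses given by programs and $\varepsilon=n^{-2}$, we also prove that $\rho=o(n/\log n)$ cannot be attained in polynomial time, assuming the randomized Exponential Time Hypothesis.

**Key words:** Order-value optimization, Value-at-Risk, global optimization, oracle complexity, chance constraints.

## 1 Global Order-Value Optimization problem

Let $f_1,\dots,f_m$ be real functions on $\mathbb R^n$ and let $F_p(x)$ be the $p$-th smallest of their values at $x$. The OVO problem is

$$\text{Minimize } F_p(x)\quad\text{subject to}\quad x\in\Omega. \tag{1}$$

In this paper $\Omega$ is the closed Euclidean unit ball and the losses $f_i$ are convex and 1-Lipschitz. Other radii and Lipschitz constants reduce to these by scaling. Problem (1) is convex for $p=m$, but for smaller $p$ it may have exponentially many local minimizers.

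Write $k=m-p$. Given $\rho\ge1$, put $k'=\lfloor\rho k\rfloor$ and $q=m-k'$. We always assume that $q\ge1$. A point $x\in\Omega$ is a *$(\rho,\varepsilon)$-solution* if

$$F_q(x)\le\min_\Omega F_p+\varepsilon. \tag{2}$$

The factor $\rho$ has a direct meaning in the applications of OVO:

1. In risk management, $F_p$ is the Value-at-Risk (VaR) with tail probability $\beta=k/m$. A point that satisfies (2) exceeds the optimal VaR by more than $\varepsilon$ with probability at most $\rho\beta$.
2. In parameter estimation, $k$ observations are regarded as wrong. Then (2) asks for a fit as good as the best one, with permission to reject $\rho k$ observations.
3. For $\rho=1$, condition (2) is ordinary global minimization with accuracy $\varepsilon$.

The Cauchy method of Andreani, Dunder and Martínez [2] and the quasi-Newton method of Andreani, Martínez, Salvatierra and Yano [3] generate sequences whose limit points are stationary. Álvarez and Birgin [1] bounded the work needed to reach approximate stationarity. These results do not compare the value obtained with the global minimum, and the many local minimizers are singled out in [3] as a main difficulty of OVO. Exact global methods rely on branching [18] or enumeration [15]. Convex approximations, based on sampled scenarios [9] or on the expected shortfall [16], are tractable but conservative.

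Here we determine how much of this conservatism can be removed with a given amount of work. An *oracle call* at $x$ returns the value and one subgradient of every $f_i$ at $x$. Let $Q(n,\rho,\varepsilon)$ be the least number of calls with which a randomized algorithm queries a $(\rho,\varepsilon)$-solution with probability at least $1/2$, for all $m$, $p$ and all admissible losses. Define

$$L=\log\frac{\rho}{\rho-1},\qquad X=\frac{\min\{L^2,L,n\}}{n\varepsilon^2},\qquad E=n\min\{L,\ \log(1+X)\}, \tag{3}$$

where $L=\infty$ if $\rho=1$. Our main result (Theorems 3.4 and 4.2) is that there are absolute constants $c,C,\varepsilon_0>0$ such that

$$c\,e^{cE}\ \le\ Q(n,\rho,\varepsilon)\ \le\ C\,n^2\log(1/\varepsilon)\,e^{CE} \tag{4}$$

for all $n\ge2$, $\rho\ge1$ and $0<\varepsilon\le\varepsilon_0$. The main regimes are:

| Regime | Order of $E$ |
|---|---|
| $\rho\ge2$ | $\min\{n/\rho,\ (\rho\varepsilon)^{-2}\}$ |
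| $1<\rho\le2$ and $n\ge L/\varepsilon^2$ | $\varepsilon^{-2}\log\frac{\rho}{\rho-1}$ |
| $\rho>1$ and $\varepsilon\to0$ | $n\log\frac{\rho}{\rho-1}$ |
| $\rho=1$ | $n\log(1/\varepsilon)$ |

By the last row, convexity of the losses improves on grid search only by a constant factor in the exponent when the order $p$ is not relaxed. By the first row, the better of the two classical convex approximations has the optimal worst-case factor $\rho$, up to logarithms, among methods that make polynomially many calls.

The closest earlier results concern affine losses. Berman and Karpinski [7] obtained a factor $O(n/\log n)$ in polynomial time for systems of linear equations. Hardness of approximation goes back to Arora, Babai, Stern and Sweedyk [4]. In the language of learning halfspaces with margin $\varepsilon$, Ben-David and Simon [6] gave an algorithm whose exponent does not depend on $n$. Birnbaum and Shalev-Shwartz [8] obtained an exponent of order $(\rho\varepsilon)^{-2}$ with a predictor that is not a halfspace, and so is not a point of $\Omega$. Diakonikolas, Kane and Manurangsi [11] obtained a halfspace, with additional logarithmic factors in the exponent. They also proved a nearly matching conditional lower bound for constant $\rho$.

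Two of our three algorithms adapt known ideas. The third removes those logarithmic factors and applies to all convex losses. To our knowledge, this algorithm and the matching lower bounds are new. The lower bounds use one nonlinear loss, so they do not apply to explicitly given affine data.

The algorithms are stated in Section 2 and analyzed in Section 3. Section 4 contains the lower bounds. Section 5 treats losses whose source code is available. Section 6 draws consequences for the Value-at-Risk, and Section 7 lists open questions.

**Notation.**

$\|\cdot\|$ is the Euclidean norm and $P_\Omega$ is the projection onto $\Omega$.

$g_i(x)$ is the subgradient of $f_i$ returned by the oracle at $x$.

$\mathbb P$ and $\mathbb E$ denote probability and expectation.

$\mathbf 1_J$ is the indicator vector of a set $J$ of coordinates.

$K=k'+1$. Note that $K>\rho k$ and $1/\rho\le L\le1/(\rho-1)$.

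## 2 Main algorithms

Let $I(x)$ be the set of the $K$ indices with the largest values $f_i(x)$, ties being broken by index. Thus $f_i(x)\ge F_q(x)$ for all $i\in I(x)$.

Each algorithm below describes one random trial. Trials are repeated independently, and the queried point of $\Omega$ with the smallest value of $F_q$ is returned.

The first algorithm solves a convex problem on a random subset of the scenarios.

**Algorithm 2.1**

**Step 1.** (Sampling) Put each index in a set $R$, independently, with probability
$$\pi=\frac{2(n+1)}{2(n+1)+K}.$$
If $R$ is empty, stop.

**Step 2.** (Convex subproblem) Use the ellipsoid method to minimize
$$\max_{i\in R}f_i(x)+\frac\varepsilon2\|x\|^2$$
over $\Omega$, with error at most $\varepsilon^3/8$ in the objective value.

The second algorithm repeatedly reduces one of the largest losses, chosen at random.

**Algorithm 2.2**

Let $Y=\min\{L,n\}/(n\varepsilon^2)$. Set $r=\varepsilon/2$ if $L\ge n$, and $r=\min\{1,Y^{-1/2}\}$ otherwise. Let $T=\lfloor r^2/\varepsilon^2\rfloor$.

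**Step 1.** (Initial point) If $r=1$, take $x_0=0$. Otherwise draw $y$ uniformly from the ball of radius $1+r$ centered at the origin and take $x_0=P_\Omega(y)$.

**Step 2.** (Iterations) For $t=0,\dots,T-1$, draw $i_t$ uniformly from $I(x_t)$ and set
$$x_{t+1}=P_\Omega\big(x_t-\varepsilon g_{i_t}(x_t)\big).$$
The oracle is called at $x_0,\dots,x_T$.

The third algorithm reduces the largest losses together. It keeps a random score for each scenario and abandons a scenario when its score reaches a threshold.

**Algorithm 2.3**

Let
$$T=\lceil16/\varepsilon^2\rceil,\qquad B=\frac{\rho\varepsilon T}{32},\qquad \sigma=\frac{B}{4\sqrt T}.$$
Start with $x_0=0$ and $S_1=\dots=S_m=0$. For $t=0,\dots,T-1$, perform the following steps.

**Step 1.** (Subgradient step) Let $U_t=\{i\in I(x_t)\mid S_i<B\}$ and set
$$d_t=\frac1K\sum_{i\in U_t}g_i(x_t),\qquad x_{t+1}=P_\Omega\Big(x_t-\frac{d_t}{\sqrt T}\Big).$$

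**Step 2.** (Updating the scores) Draw a new Gaussian vector $z_t$ with mean $0$ and covariance $\sigma^2$ times the identity. For all $i\in U_t$, set
$$S_i\leftarrow S_i+\varepsilon+g_i(x_t)^T(z_t-x_t).$$

**Remarks**

- None of the algorithms needs the optimal value. The arithmetic work per call is polynomial in $m$ and $n$, so for affine losses the bounds below also give running times.
- Algorithm 2.1 is the scenario method [9] with a particular sampling rate. Algorithm 2.2 is a randomized perceptron in the spirit of [6, 11].
- Removing observations by scores is familiar in robust statistics [10]. The scores of Algorithm 2.3 would identify the harmful scenarios if $z_t$ were centered at a global minimizer. We will show that centering it at the origin reduces the probability of success only by a factor $\exp(O(\rho^{-2}\varepsilon^{-2}))$.

## 3 Upper bounds

The following assumption is in force throughout this section.

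**Assumption A0.** *The functions $f_i$ are convex and 1-Lipschitz on $\mathbb R^n$, $n\ge2$ and $0<\varepsilon\le1/3$.*

Fix a global minimizer $x_*$ of (1) and let $F_*=F_p(x_*)$. Choose a set $G$ of $p$ indices with $f_i(x_*)\le F_*$, and let $O$ be the set of the other $k$ indices. From now on, "solution" means $(\rho,\varepsilon)$-solution. If $x\in\Omega$ is not a solution, convexity gives

$$g_i(x)^T(x-x_*)\ge f_i(x)-f_i(x_*)>\varepsilon\qquad\forall\, i\in I(x)\cap G. \tag{5}$$

The first theorem gives a probability of success that does not depend on $\varepsilon$. Its proof combines the sampling lemma of [13] with a thinning argument.

**Theorem 3.1.** *Assume that **A0** holds and $\rho>1$. Then Algorithm 2.1 makes $O(n^2\log(1/\varepsilon))$ calls and finds a solution with probability at least $\frac12e^{-3(n+1)L}$.*

*Proof.* The number of calls is the standard bound for minimizing a 2-Lipschitz convex function on the unit ball by the ellipsoid method [17].

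Let $d=n+1$ and $\tilde f_i=f_i+\frac\varepsilon2\|\cdot\|^2$. For $R\ne\emptyset$, let $x_R$ be the unique minimizer of $\max_{i\in R}\tilde f_i$ on $\Omega$ and let $\tau_R$ be the minimum. Say that $i$ *violates* $R$ if $\tilde f_i(x_R)>\tau_R$. By convention, every index violates the empty set.

The convex sets $\{x\in\Omega\mid\tilde f_i(x)<\tau_R\}$, $i\in R$, have no common point. By Helly's theorem there is a nonempty $R_0\subset R$ with $|R_0|\le d$ and $\tau_{R_0}=\tau_R$. By uniqueness of the minimizers,

$$R_0\subset R'\subset R\quad\Longrightarrow\quad (x_{R'},\tau_{R'})=(x_R,\tau_R). \tag{6}$$

In particular, at most $d$ indices $i\in R$ violate $R\setminus\{i\}$.

Let $\bar R$ contain each index of $G$ independently with probability $\bar\pi=2d/(2d+K-k)$. The event that $i$ violates $\bar R\setminus\{i\}$ is independent of the event $i\in\bar R$. Hence the expected number of indices of $G$ that violate $\bar R$ equals

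$$\frac{1-\bar\pi}{\bar\pi}\ \mathbb E\,\big|\{i\in\bar R\mid i\text{ violates }\bar R\setminus\{i\}\}\big|\le\frac{K-k}{2}.$$

With probability at least $1/2$, therefore, at most $K-k-1=k'-k$ indices of $G$ violate $\bar R$. Call a subset of $G$ with this property *good*. A good set is nonempty, because $|G|\ge K-k$.

Now keep each element of $\bar R$ independently with probability
$$\pi/\bar\pi\ge1-k/K\ge e^{-L}.$$
The resulting set has the law of $R\cap G$, where $R$ is the set drawn by the algorithm. By (6), a good set remains good if at most $d$ specified elements are kept. So $R\cap G$ is good with probability at least $\frac12e^{-dL}$. Independently, $R\cap O$ is empty with probability

$$(1+2d/K)^{-k}\ge e^{-2d/\rho}\ge e^{-2dL}.$$

If both events occur, then $F_q(x_R)\le\tau_R\le F_*+\varepsilon/2$. The point $x$ computed at Step 2 satisfies $\frac\varepsilon2\|x-x_R\|^2\le\varepsilon^3/8$ by strong convexity, so $\|x-x_R\|\le\varepsilon/2$. Since $F_q$ is 1-Lipschitz, $x$ is a solution. $\square$

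The next theorem balances the cost of guessing a good initial point against the cost of guessing indices of $G$.

**Theorem 3.2.** *Assume that **A0** holds and $\rho\ge1$. Then Algorithm 2.2 makes at most $1+\varepsilon^{-2}$ calls and finds a solution with probability at least $(1+Y)^{-3n}$.*

*Proof.* The inequality $\|x_0-x_*\|\le r$ always holds if $r=1$. Otherwise it holds with probability at least $(1+1/r)^{-n}$. Given the past, $i_t\in G$ with probability at least $1-k/K\ge e^{-L}$.

Suppose that $\|x_0-x_*\|\le r$, that all the $i_t$ belong to $G$, and that none of $x_0,\dots,x_{T-1}$ is a solution. By (5),

$$\|x_{t+1}-x_*\|^2\le\|x_t-x_*\|^2-2\varepsilon^2+\varepsilon^2 .$$

Thus $\|x_T-x_*\|^2\le r^2-T\varepsilon^2<\varepsilon^2$, and $F_q(x_T)\le F_p(x_T)\le F_*+\varepsilon$.

It remains to estimate the probability of these choices.

- If $L\ge n$, then $T=0$ and $Y=\varepsilon^{-2}$. The probability is at least $(1+2/\varepsilon)^{-n}\ge(1+Y)^{-n}$.
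- If $L<n$ and $Y>1$, then $LT\le n$. The probability is at least $(1+\sqrt Y)^{-n}e^{-n}\ge(1+Y)^{-3n}$.
- If $L<n$ and $Y\le1$, then $r=1$ and $LT\le nY$. The probability is at least $e^{-nY}\ge(1+Y)^{-3n}$. $\square$

For large $\rho$ and $n$, Theorem 3.2 has an exponent of order $1/(\rho\varepsilon^2)$. The following theorem gains a further factor $\rho$.

**Theorem 3.3.** *Assume that **A0** holds and $\rho\ge4$. Then Algorithm 2.3 makes $\lceil16/\varepsilon^2\rceil$ calls and finds a solution with probability at least*
$$\frac14\exp\Big(-\frac{2^{14}}{\rho^2\varepsilon^2}\Big).$$

*Proof.* The run is a function of $z_0,\dots,z_{T-1}$. Let $\mathcal S$ be the event that one of $x_0,\dots,x_{T-1}$ is a solution. Let $\mathbb P_*$ be the law under which the $z_t$ are independent Gaussian vectors with the same covariance as before and mean $x_*$. We first prove that $\mathbb P_*(\mathcal S)\ge1/2$.

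Put $w_{i,t}=g_i(x_t)^T(z_t-x_*)$ if $i\in U_t$, and $w_{i,t}=0$ otherwise. The final score of index $i$ is $S_i=A_i+W_i$, where

$$A_i=\sum_{t:\ i\in U_t}\big[\varepsilon+g_i(x_t)^T(x_*-x_t)\big],\qquad W_i=\sum_t w_{i,t}.$$

Since $x_t$ and $U_t$ are determined before $z_t$ is drawn, the $w_{i,t}$ are martingale differences under $\mathbb P_*$. Their conditional variances are at most $\sigma^2$, and at most $K$ of them are nonzero for each $t$. Hence

$$\mathbb E_*W_i^2=\mathbb E_*\sum_tw_{i,t}^2\le\sigma^2T=\frac{B^2}{16},\qquad \mathbb E_*\sum_{i=1}^mW_i^2\le\frac{KB^2}{16}. \tag{7}$$

A score is below $B$ just before its last update, and the update at time $t$ adds at most $3+|w_{i,t}|$. Therefore

$$A_i=S_i-W_i\le Z_i,\qquad\text{where}\quad Z_i=B+3+\Big(\sum_tw_{i,t}^2\Big)^{1/2}+|W_i|. \tag{8}$$

Since $B\ge\rho/(2\varepsilon)\ge6$, (7) gives $\mathbb E_*Z_i\le B+3+B/2\le2B$. By Markov's inequality, with $\mathbb P_*$-probability at least $1/2$ we have both

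$$\sum_{i=1}^mW_i^2<\frac{KB^2}{4}\qquad\text{and}\qquad\sum_{i\in O}Z_i\le8kB. \tag{9}$$

We claim that (9) implies $\mathcal S$. Suppose that (9) holds and no iterate is a solution.

By (5), $A_i\le0$ for all $i\in G$. So an index of $G$ with final score at least $B$ has $W_i\ge B$, and by (9) there are fewer than $K/4$ such indices. Also $|O|=k<K/4$. A score that reaches $B$ never changes again. It follows that $|U_t|\ge K/2$ for every $t$.

Since $\|d_t\|\le1$,

$$\|x_{t+1}-x_*\|^2\le\|x_t-x_*\|^2-\frac2{\sqrt T}\,d_t^T(x_t-x_*)+\frac1T .$$

Adding these inequalities gives $\sum_td_t^T(x_t-x_*)\le\sqrt T\le\varepsilon T/4$. Consequently,

$$\sum_{i\in O}A_i\ge\sum_{i=1}^mA_i=\varepsilon\sum_t|U_t|-K\sum_td_t^T(x_t-x_*)\ge\frac{K\varepsilon T}{4}=\frac{8KB}{\rho}>8kB.$$

This contradicts (8) and (9). Thus $\mathbb P_*(\mathcal S)\ge1/2$.

Finally, the likelihood ratio between the two Gaussian laws satisfies

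$$\mathbb E\Big(\frac{d\mathbb P_*}{d\mathbb P}\Big)^2=\exp\Big(\frac{T\|x_*\|^2}{\sigma^2}\Big)\le\exp\Big(\frac{2^{14}}{\rho^2\varepsilon^2}\Big).$$

By the Cauchy–Schwarz inequality, $\mathbb P_*(\mathcal S)^2$ is at most $\mathbb P(\mathcal S)$ times this quantity. $\square$

Choosing the appropriate algorithm gives the right-hand side of (4).

**Theorem 3.4.** *There is an absolute constant $C$ such that, for all $n\ge2$, $\rho\ge1$ and $0<\varepsilon\le1/3$,*
$$Q(n,\rho,\varepsilon)\le Cn^2\log(1/\varepsilon)\,e^{CE}.$$

*Proof.* If a trial succeeds with probability at least $u$, then $\lceil1/u\rceil$ trials succeed with probability greater than $1/2$.

Suppose that $E=nL$ or $\rho>n$. In the second case $nL\le2$, so in both cases Theorem 3.1 gives the result. We may now assume that $\rho\le n$ and $E=n\log(1+X)<nL$.

If $\rho\ge4$, then $L\le1/3$ and $X=L^2/(n\varepsilon^2)<1$. Hence $E\ge nX/2\ge1/(2\rho^2\varepsilon^2)$. By Theorem 3.3, a trial succeeds with probability at least $\frac14e^{-2^{15}E}$. It makes at most $17\varepsilon^{-2}\le34n^2E$ calls.

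If $\rho<4$, then $L>1/4$. Hence $Y\le4X$ and $\varepsilon^{-2}\le16nX\le16ne^E$. By Theorem 3.2, a trial makes at most $1+16ne^E$ calls and succeeds with probability at least $(1+4X)^{-3n}\ge e^{-12E}$. $\square$

## 4 Lower bounds

The results of this section hold for every *local oracle*, that is, every oracle that gives the same answer at $x$ for two instances that coincide near $x$. Higher derivatives may therefore be supplied wherever they exist. Calls may be made anywhere in $\mathbb R^n$.

We hide a good point among many candidates, as is usual in oracle lower bounds [12, 17]. Convexity creates a specific obstacle. If two points exceed a threshold in $k$ scenarios each, their midpoint exceeds it in at most $2k$. For $\rho\ge2$, then, the candidates cannot lie in separate wells. We use instead a regularized Cramér transform of the distribution of the candidates, in such a way that each call rules out only an exponentially small fraction of them.

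The first assumption describes the candidates and the affine losses, which may be known to the algorithm.

**Assumption A1.** *The random point $a\in\Omega$ takes finitely many values. The functions $\phi_1,\dots,\phi_{m_0}$ are affine and 1-Lipschitz, and at most $k$ of them are positive at each value of $a$.*

Given $\lambda,s>0$, define the convex function

$$\Lambda(v)=\frac1\lambda\Big(s+\log\mathbb E\,e^{\lambda v^Ta}\Big).$$

By Markov's inequality,

$$\mathbb P\big(v^Ta\ge\Lambda(v)\big)\le e^{-s}\qquad\forall\,v\in\mathbb R^n. \tag{10}$$

The second assumption says that every point that is acceptable for the affine losses can be separated from most candidates.

**Assumption A2.** *For every $x\in\mathbb R^n$ at which at most $k'$ of the $\phi_i$ exceed $\varepsilon$, there is $v$ with $\|v\|\le1$ and*
$$v^Tx-\Lambda(v)-\tfrac12\|v\|^2>\varepsilon .$$

**Lemma 4.1.** *Assume that **A1–A2** hold. Then $Q(n,\rho,\varepsilon)\ge\frac12e^s$. The bound holds for every local oracle, on instances that consist of the $\phi_i$ and $K$ copies of one convex 1-Lipschitz function with 1-Lipschitz gradient.*

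*Proof.* Define

$$h_0(x)=\max_{\|v\|\le1}\Big\{v^Tx-\Lambda(v)-\tfrac12\|v\|^2\Big\},$$

$$h_a(x)=\max_{\|v\|\le1}\Big\{v^Tx-\max\{\Lambda(v),v^Ta\}-\tfrac12\|v\|^2\Big\}.$$

Each is the conjugate of a 1-strongly convex function whose domain is the unit ball. So each is convex and differentiable, and its gradient is the maximizing $v$. This gradient is 1-Lipschitz and has norm at most 1.

Let the *null instance* consist of the $\phi_i$ and $K$ copies of $h_0$. Let *instance $a$* consist of the $\phi_i$ and $K$ copies of $h_a$. In both, $m=m_0+K$ and $p=m-k$.

In the null instance, by **A2**, at least $K$ losses exceed $\varepsilon$ at every point. Thus $F_q>\varepsilon$ everywhere. In instance $a$ we have $h_a(a)\le0$, so $F_p(a)\le0$ by **A1**. Every solution of that instance therefore satisfies $F_q\le\varepsilon$.

Fix $x$ and let $v=\nabla h_0(x)$. If $v^Ta<\Lambda(v)$, inserting $v$ in the definition of $h_a$ gives $h_a(x)\ge h_0(x)$. The reverse inequality always holds. Since $\nabla h_0$ and $\Lambda$ are continuous, the strict condition persists near $x$. By (10), the two instances coincide near $x$ with probability at least $1-e^{-s}$.

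Consider an algorithm that makes at most $N$ calls, and fix its random choices. Its query points on the null instance do not depend on $a$. With probability at least $1-Ne^{-s}$, instance $a$ coincides with the null instance near all of them. In that case the algorithm makes the same queries on instance $a$, and none of them is a solution. Averaging over the random choices, the probability of success is at most $Ne^{-s}$ for some value of $a$. $\square$

The first construction uses sparse candidates. It matches Theorems 3.1 and 3.3 when $\rho$ is bounded away from 1.

**Theorem 4.1.** *Let $\rho\ge1$, $\varepsilon>0$, $M=\lceil2\rho\rceil$ and*
$$b=\Big\lfloor\min\Big\{\frac nM,\ \frac1{(100M\varepsilon)^2}\Big\}\Big\rfloor .$$
*Then $Q(n,\rho,\varepsilon)\ge\frac12e^{b/8}$. If $b\ge1$, the bound holds on instances with $k=b$ and $m=bM+K\le\frac32n+1$.*

*Proof.* We may assume that $b\ge1$. Arrange $bM$ of the coordinates in $b$ blocks of size $M$. Choose one coordinate in each block, uniformly and independently. Let $a$ equal $b^{-1/2}$ at the chosen coordinates and $0$ elsewhere. Take as the $\phi_i$ these $bM$ coordinate functions. Then **A1** holds with $k=b$.

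Put $u=1/(M\sqrt b)$, so that $\varepsilon\le u/100$. Take $\lambda=4\sqrt b/u$ and $s=b/8$.

Let $x$ be as in **A2**, and let $J$ be the set of those coordinates, among the $bM$, at which $x$ is at most $\varepsilon$. Since $k'\le bM/2$, we have $|J|\ge bM/2$. Take $v=-\frac u4\mathbf 1_J$. Then $\|v\|^2=u^2|J|/16\le1$.

The variable $-\lambda v^Ta$ counts the chosen coordinates that lie in $J$. If $J_j$ is the part of $J$ in block $j$, then

$$\log\mathbb E\,e^{\lambda v^Ta}=\sum_{j=1}^b\log\Big(1-(1-e^{-1})\frac{|J_j|}{M}\Big)\le-(1-e^{-1})\frac{|J|}{M}.$$

Since $s\le|J|/(4M)$, it follows that $\Lambda(v)\le-|J|/(3M\lambda)=-u^2|J|/12$. Also $v^Tx\ge-u^2|J|/400$. Therefore

$$v^Tx-\Lambda(v)-\tfrac12\|v\|^2\ge u^2|J|\Big(\frac1{12}-\frac1{32}-\frac1{400}\Big)\ge\frac{u^2|J|}{21}\ge\frac1{42M}>\varepsilon .$$

So **A2** holds and Lemma 4.1 applies. $\square$

When $\rho$ is close to 1, each block can hide more than a bounded amount of information. The second construction uses a packing of a sphere in each block.

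**Lemma 4.2.** *Let $u_1,\dots,u_M$ be unit vectors of $\mathbb R^D$ with pairwise distances at least $\theta\in(0,1]$, and let $\kappa=\theta^2/32$. Let $b\ge1$ be an integer, and assume that*
$$M\ge4,\qquad(\rho-1)(M-1)\le\tfrac12,\qquad bD\le n,\qquad\varepsilon\sqrt b\le\kappa,\qquad\varepsilon\le\kappa^2/4 .$$
*Then $Q(n,\rho,\varepsilon)\ge\frac12M^{b/8}$.*

*Proof.* Split $bD$ of the coordinates of $x$ into blocks $x^{(1)},\dots,x^{(b)}\in\mathbb R^D$. Let the blocks of $a$ be independent and uniformly distributed on $\{u_1/\sqrt b,\dots,u_M/\sqrt b\}$, and let its other coordinates vanish. Put $k=b(M-1)$, so that $k'\le k+b/2$.

The affine losses are one copy of each function
$$\phi_{j,l}(x)=\frac1{\sqrt b}-u_l^Tx^{(j)}$$
and $K$ copies of each function
$$\psi_{j,l,l'}(x)=\frac{(u_l+u_{l'})^Tx^{(j)}}2-\frac{\|u_l+u_{l'}\|}{2\sqrt b},\qquad l<l'.$$
At $a$, no $\psi_{j,l,l'}$ is positive, and one $\phi_{j,l}$ vanishes for each $j$. Thus **A1** holds.

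Put $\omega=2\theta^{-2}\log M$, $\lambda=\omega b/\kappa$ and $s=\frac b8\log M$. Let $x$ be as in **A2**. Every $\psi_{j,l,l'}(x)$ is at most $\varepsilon$, since it has $K>k'$ copies. Moreover, at least $bM-k'\ge b/2$ of the values $\phi_{j,l}(x)$ are at most $\varepsilon$. No two of these belong to the same block, because

$$\frac{\phi_{j,l}+\phi_{j,l'}}2+\psi_{j,l,l'}=\frac{1-\frac12\|u_l+u_{l'}\|}{\sqrt b}\ge\frac{\theta^2}{8\sqrt b}\ge4\varepsilon .$$

So there are a set $J$ of at least $b/2$ blocks and indices $l_j$ such that $u_{l_j}^Tx^{(j)}\ge b^{-1/2}-\varepsilon$ for $j\in J$.

Let $v^{(j)}=\kappa u_{l_j}/\sqrt b$ for $j\in J$, and let all other coordinates of $v$ vanish. Then $\|v\|\le\kappa$ and

$$v^Tx\ge\frac{\kappa|J|}{b}-\kappa\varepsilon\sqrt b\ge\frac{\kappa|J|}{b}-\kappa^2 .$$

For $l\ne l'$ we have $u_l^Tu_{l'}\le1-\theta^2/2$. Hence each block of $J$ contributes to $\mathbb E\,e^{\lambda v^Ta}$ a factor of at most

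$$e^{\omega}\Big(\frac1M+e^{-\omega\theta^2/2}\Big)=\frac{2e^\omega}{M}\le\frac{e^\omega}{\sqrt M}.$$

It follows that

$$\Lambda(v)\le\frac{\kappa}{\omega b}\Big(\frac b8\log M+\omega|J|-\frac b4\log M\Big)=\frac{\kappa|J|}{b}-2\kappa^2 .$$

Therefore $v^Tx-\Lambda(v)-\frac12\|v\|^2\ge\kappa^2/2>\varepsilon$. So **A2** holds and Lemma 4.1 applies. $\square$

The two constructions together give the left-hand side of (4).

**Theorem 4.2.** *There are absolute constants $c,\varepsilon_0>0$ such that, for all $n\ge2$, $\rho\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$Q(n,\rho,\varepsilon)\ge c\,e^{cE}.$$
*The bound holds for every local oracle, even if all the losses have 1-Lipschitz gradients.*

*Proof.* Suppose first that $L\le3$. Then $L\le6/\rho$, and so

$$E\le\min\{nL,\ L^2/\varepsilon^2\}\le36\min\{n/\rho,\ (\rho\varepsilon)^{-2}\}.$$

Since $\lceil2\rho\rceil\le3\rho$, the result follows from Theorem 4.1.

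Suppose now that $3<L\le\infty$. Take $\varepsilon_0=2^{-42}$ and

$$\theta=\tfrac14(1+X)^{-1/16},\qquad\kappa=\frac{\theta^2}{32},\qquad b=\Big\lfloor\min\Big\{\frac n2,\frac{\kappa^2}{\varepsilon^2}\Big\}\Big\rfloor,\qquad D=\lfloor n/b\rfloor .$$

Since $X\le\varepsilon^{-2}$, we have
$$\kappa^2=2^{-18}(1+X)^{-1/4}\ge2^{-19}\sqrt\varepsilon\ge4\varepsilon .$$
In particular $b\ge1$. Also $D\ge2$, $n/2\le bD\le n$ and $\varepsilon\sqrt b\le\kappa$.

Surface area is monotone under inclusion of convex bodies. So a ball of radius $\theta$ covers at most a fraction $\theta^{D-1}$ of the unit sphere of $\mathbb R^D$. A maximal $\theta$-separated subset of that sphere therefore has
$$M_1\ge\theta^{-(D-1)}\ge\theta^{-D/2}\ge4$$
points. Let
$$M_2=\Big\lfloor1+\frac1{2(\rho-1)}\Big\rfloor\ge\frac{e^L-1}{2}\ge e^{L/2}\ge4,$$
with $M_2=\infty$ if $\rho=1$. Lemma 4.2 applies with $M=\min\{M_1,M_2\}$, and

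$$b\log M\ge\min\Big\{\frac{nL}{8},\ \frac{\kappa^2L}{4\varepsilon^2},\ \frac n4\log\frac1\theta\Big\}.$$

We have $L/\varepsilon^2\ge nX$ and $X(1+X)^{-1/4}\ge\log(1+X)$. So the second term is at least $2^{-20}n\log(1+X)$. The third is at least $\frac n{64}\log(1+X)$. Hence $b\log M\ge2^{-20}E$. $\square$

## 5 Losses given by programs

In simulation models, such as the banking model of [3], the code that evaluates the losses is available. An oracle bound does not exclude a method that inspects this code. We show that, under standard complexity hypotheses, such a method cannot improve the order $n/\log n$ of the factor that Theorem 3.1 gives with polynomial work.

A *program* here returns exact values and subgradients at rational points, within a stated time bound that counts toward the size of the input. Convexity is promised to the algorithm and need not be verified.

The proof encodes a satisfying assignment by a small set that can be decoded from any moderately larger set. This idea was used by Umans [19] for Boolean minimization problems. Our encoding is a random tree code with sequential decoding.

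**Theorem 5.1.** *Let $\Phi$ be a Boolean circuit with $b$ inputs, let $n\ge16b$ be a power of 4, and let $m=n+n/16+1$. In randomized polynomial time one can construct a program, whose running time is polynomial in $n$, the size of $\Phi$ and the length of its argument, with the following properties.*

*(a) If $\Phi$ is unsatisfiable, the program evaluates $m$ convex 1-Lipschitz losses, and $F_{m-n/16}(x)>n^{-2}$ for all $x$.*

*(b) If $\Phi$ has exactly one satisfying assignment then, with probability at least $1-2^{2-n}$, the program evaluates $m$ convex 1-Lipschitz losses, and $\min_\Omega F_{m-b}\le0$.*

*Proof.* Choose a random map $\chi$ from the nonempty binary strings of length at most $b$ to $\{1,\dots,n\}$, whose values are uniform and $n$-wise independent. One may use a random polynomial of degree less than $n$ over the field with $2^{b+1}n$ elements, and keep $\log_2n$ bits of its value.

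In this proof, $J$ always denotes a subset of $\{1,\dots,n\}$ with $n/16$ elements. A nonempty string is *$J$-alive* if $\chi$ maps all its nonempty prefixes into $J$.

If $n$ or more strings are $J$-alive, then $n$ of them form, with the empty string, a rooted binary tree. There are at most $4^{n+1}$ such trees and at most $2^n$ sets $J$. For a fixed tree and a fixed $J$, the probability that the $n$ strings are mapped into $J$ is $16^{-n}$. So, with probability at least $1-2^{2-n}$,

$$\text{for every } J,\ \text{fewer than } n \text{ strings are } J\text{-alive}. \tag{11}$$

Let $\mathcal J$ be the family of the sets $J$ for which no satisfying assignment of $\Phi$ is $J$-alive. Define

$$\ell_J(x)=\frac1n-\frac1{\sqrt n}\sum_{j\notin J}x_j,\qquad h(x)=\max\Big\{0,\ \max_{J\in\mathcal J}\ell_J(x)\Big\}.$$

The losses are the $n$ coordinate functions and $n/16+1$ copies of $h$. All are convex and 1-Lipschitz.

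To evaluate $h$, the program takes the set $J_0$ of the $n/16$ largest coordinates of $x$. This set maximizes $\ell_J(x)$ over all $J$. The program lists the $J_0$-alive strings by depth-first search, stopping after $n$ of them, and tests those of length $b$ with $\Phi$.

- If none satisfies $\Phi$, it returns $\max\{0,\ell_{J_0}(x)\}$.
- If a string $y$ satisfies $\Phi$, let $A(y)$ be the set of the values of $\chi$ on the nonempty prefixes of $y$. The program returns the maximum of $0$ and of $\ell_J(x)$ over all $J\not\supset A(y)$. For this it forbids one element of $A(y)$ at a time and sorts the other coordinates.

In either case it also returns the gradient of a maximizing piece. The answer is correct if $\Phi$ is unsatisfiable. It is also correct if (11) holds and $y$ is the only satisfying assignment, because then $\mathcal J=\{J\mid J\not\supset A(y)\}$.

In case (a), every $J$ belongs to $\mathcal J$. If at most $n/16$ coordinates of $x$ exceed $n^{-2}$, choose $J$ containing them. Then $h(x)\ge n^{-1}-n^{-3/2}>n^{-2}$. So more than $n/16$ losses exceed $n^{-2}$ at every point.

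In case (b), take $a=n^{-1/2}\mathbf 1_{A(y)}\in\Omega$. It has at most $b$ positive coordinates. Each $J\in\mathcal J$ omits an element of $A(y)$, so $h(a)=0$. Hence $F_{m-b}(a)\le0$. $\square$

The *randomized Exponential Time Hypothesis* is the version of the hypothesis of [14] for bounded-error randomized algorithms. It states that, for some $\gamma>0$, no such algorithm decides 3-SAT with $b$ variables in time $O(2^{\gamma b})$.

**Corollary 5.1.** *Suppose that a randomized polynomial-time algorithm finds $(\rho(n),n^{-2})$-solutions, with probability at least $1/2$, for convex 1-Lipschitz losses given by programs.*

*(a) If $\rho(n)\le n^{1-\delta}$ for some $\delta>0$, then NP $=$ RP.*

*(b) If $\rho(n)=o(n/\log n)$, then the randomized Exponential Time Hypothesis is false.*

*Proof.* The Valiant–Vazirani reduction [20] maps a circuit with $b$ inputs, in randomized polynomial time, to another circuit with the same inputs. The new circuit is unsatisfiable if the original one is. Otherwise it has exactly one satisfying assignment with probability at least a constant times $1/b$.

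Apply Theorem 5.1 to the new circuit, with $p=m-b$ and with $n$ such that $\rho(n)b\le n/16$. Run the algorithm for its allotted time, and accept if its output satisfies $F_q\le n^{-2}$. Since $q\ge m-n/16$, an unsatisfiable circuit is never accepted. A satisfiable one is accepted with probability at least $1/2$ after $O(b)$ repetitions.

In case (a), $n$ can be taken polynomial in $b$. In case (b), fix any $\delta>0$ and let $n$ be the least power of 4 above $2^{\delta b}$. Then $n/\rho(n)\ge16b$ for large $b$, and the total time is $2^{O(\delta b)}$ times a polynomial in the size of the circuit. $\square$

## 6 Application

We now compare (4) with the two usual convex substitutes for VaR minimization.

The first is the scenario method. By Theorem 3.1, one sampled convex program gives an $(n+1,\varepsilon)$-solution with probability bounded away from zero.

The second minimizes the total shortfall over a threshold, the convex quantity on which the Conditional Value-at-Risk approximation is based [16]. For simplicity take the threshold $F_*$, which can be approximated by a one-dimensional search. Let $x$ minimize $\sum_i\max\{f_i(x)-F_*,0\}$ on $\Omega$. The terms of $G$ vanish at $x_*$, and each of the other $k$ terms varies by at most 2 on $\Omega$. So the terms of $G$ add up to at most $2k$ at $x$, and $x$ is a $(1+2/\varepsilon,\varepsilon)$-solution. This is the usual hinge-loss estimate. In linear classification its order is known to be optimal among convex surrogate losses [5].

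The following corollary shows that, for convex losses, no method that makes polynomially many calls improves on both guarantees by more than logarithmic factors.

**Corollary 6.1.** *Let $\rho=\rho(n)\ge2$ and $\varepsilon=\varepsilon(n)\le\varepsilon_0$, with $\log(1/\varepsilon)$ bounded by a polynomial in $n$. Then $Q(n,\rho,\varepsilon)$ is bounded by a polynomial in $n$ if, and only if, there is $c'>0$ such that, for all $n\ge2$,*
$$\rho\ \ge\ c'\min\Big\{\frac n{\log n},\ \frac1{\varepsilon\sqrt{\log n}}\Big\}.$$

*Proof.* For $\rho\ge2$ we have $1/\rho\le L\le\min\{2/\rho,\log2\}$. So $E$ lies between two absolute multiples of $\min\{n/\rho,(\rho\varepsilon)^{-2}\}$. By (4), $Q$ is polynomial exactly when $E=O(\log n)$. $\square$

The obstruction appears at customary confidence levels. In Theorem 4.1 take $\rho=33$, $n=66b$ and $\varepsilon=1/(6600\sqrt b)$, and add zero losses until $m=100b$. Then $p/m=0.99$ and $q/m=0.67$. Exponentially many calls in $n$ are needed to find a decision whose 67% VaR is at most the optimal 99% VaR plus $\varepsilon$. The proof uses only that the feasible set contains the candidates. It therefore applies also to the long-only portfolios $\{x\ge0\mid\sum_jx_j=\sqrt b\}$.

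## 7 Conclusions

We determined the worst-case oracle complexity of global Order-Value Optimization with convex Lipschitz losses on a Euclidean ball, up to constants in the exponent and the cost of one convex minimization. The hard instances have the smoothness assumed in [3]. Quasi-Newton or Newton information can accelerate the local phase of a method, but it cannot change the order of the global exponent.

Several questions remain open. The constants in (4) are far apart, and we make no claim about the practical efficiency of the algorithms. The bounds are worst-case in $k$, so they can be improved when very few scenarios are discarded. For the simplex with losses that are Lipschitz in the 1-norm, the dependence on $\varepsilon$ is not settled here. Finally, Section 5 covers the term $n/\rho$ only. It would be interesting to obtain a matching conditional lower bound for the term $(\rho\varepsilon)^{-2}$, for all $\rho$, with explicitly given affine losses.
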